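\documentclass[fleqn]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dotp}[2]{\left\langle #1 , #2 \right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}

\title{Tight Generalization Bounds for Linear Predictors with Many Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiclass SVMs, softmax regression and many other models compute $k$ linear scores and apply a Lipschitz loss to them. For weight matrices of Frobenius norm at most $B$ and losses that are Lipschitz in $\ell_\infty$, the generalization gap on $n$ samples is known to be $B/\sqrt n$ up to logarithms of $k$ and $n$. We determine these logarithms. For $n\ge k$, the worst-case gap is $\Theta(B\sqrt{\ln k}/\sqrt n)$ for convex losses and $\Theta(B\ln k/\sqrt n)$ for general ones, and no learning algorithm beats the second rate. We also give the tight rates for $n<k$, and, when $n\ge k$, for every $\ell_p$ norm. The convex bound is an instance of a new contraction inequality: the Rademacher complexity of arbitrary convex losses over a Euclidean ball is bounded, up to a universal constant, in terms of the Gaussian widths of their individual sets of subgradients.
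\end{abstract}

\section{Introduction}
Linear predictors with many outputs are the basic tool for classification with more than two classes. Such a predictor is a matrix $W\in\R^{k\times d}$. It maps an input $x$ in the unit ball of $\R^d$ to the scores $Wx\in\R^k$, and on a label $y$ it pays a loss $\ell(Wx,y)$. Two standard choices are the multiclass hinge loss~\cite{CS01} and the cross-entropy,
\[
\ell(v,y)=\max_{j\in[k]}\big(\mathbf 1[j\ne y]+v_j-v_y\big)
\qquad\text{and}\qquad
\ell(v,y)=\ln\sum_{j\in[k]}e^{v_j-v_y}\;.
\]
Both are convex in $v$. Medians, max-min rules and truncated losses are examples that are not. The capacity of the model is usually limited by requiring $|W|\le B$. Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

For a distribution $\D$ over pairs $(x,y)$ and a sample $S\sim\D^n$, write $\Loss_\D(W)$ for the expected loss and $\Loss_S(W)$ for the average loss on $S$. We assume that $\ell(0,y)$ is integrable. The \emph{generalization gap} is
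\[
\Gap=\E_S\sup_{|W|\le B}\big(\Loss_\D(W)-\Loss_S(W)\big)\;.
\]
It bounds the expected excess risk of empirical risk minimization. By symmetrization,
\begin{equation}\label{eq:sym}
\Gap\le\frac2n\,\E_S\,\E_\eps\sup_{|W|\le B}\sum_{i=1}^n\eps_i\,\ell(Wx_i,y_i)\;,
\end{equation}
where $\eps_1,\dots,\eps_n$ are independent uniform signs.

With one output and a $1$-Lipschitz loss, the classical contraction inequality gives $\Gap=O(B/\sqrt n)$ in every dimension $d$, and this is optimal. With $k$ outputs, the answer depends on the norm in which the loss is Lipschitz. The most relevant norm is $\ell_\infty$, in which both losses displayed above are $2$-Lipschitz. This paper determines the exact price of having $k$ outputs. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\subsection{Previous Generalization Bounds}
We state all bounds in the normalization above, for Lipschitz constant $1$, and list only those that do not depend on $d$.

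For losses that are Lipschitz in $\ell_2$, the vector contraction inequality of Maurer~\cite{Mau16} gives
\begin{equation}\label{eq:maurer}
\Gap\lesssim B\sqrt{k/n}\;.
\end{equation}
A construction of Feldman~\cite{Fel16} shows that $\sqrt k$ is needed here, even for convex losses. For losses that are Lipschitz in $\ell_\infty$, Lei, Dogan, Zhou and Kloft~\cite{LDZK19} used covering numbers to prove
\begin{equation}\label{eq:lei}
\Gap\lesssim \frac{B\ln^{3/2}(2nk)}{\sqrt n}\;.
\end{equation}
Foster and Rakhlin~\cite{FR19} gave a related inequality for general function classes, and Attias and Kontorovich~\cite{AtK24} bounded the fat-shattering dimension of $\ell_\infty$-Lipschitz aggregations of affine functions. The resulting bounds on the gap also lose powers of $\ln n$. In particular, for fixed $k$ and growing $n$ they are eventually worse than~\eqref{eq:maurer}.

More is known for one specific function, the maximum of the $k$ scores, because it underlies $k$-means clustering. There the rows of $W$ have bounded length, so $B\asymp\sqrt k$. Appert and Catoni~\cite{AC21} and Zhivotovskiy (see~\cite[Theorem~6]{AtK24}) proved bounds of order $\ln(n/k)\sqrt{k\ln k/n}$. Cohen-Addad, Lattanzi and Schwiegelshohn~\cite{CLS25} obtained excess risk $O(\sqrt{k\ln k/n})$ for $k$-means, and this was recently shown to be optimal in high dimension~\cite{ORK}. These two results concern the $k$-means objective only.

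Thus the worst case for $\ell_\infty$-Lipschitz losses has been located between $B\sqrt{\ln k/n}$ and~\eqref{eq:lei}. To our knowledge it was open, even for convex losses, whether the factors $\ln n$ can be removed at a polylogarithmic cost in $k$, and which power of $\ln k$ is the right one.

\subsection{Our Contributions}
We answer both questions, and the answer turns out to depend on convexity. Our first result needs no matrix structure at all. For a bounded set $K\subseteq\R^d$, let $\omega(K)=\E\sup_{a\in K}|\dotp ag|$ be its Gaussian width, where $g$ is a standard Gaussian vector.

\begin{theorem}\label{thm:convex}
Let $f_1,\dots,f_n:\R^d\to\R$ be convex. For each $i$, let $K_i$ be a bounded set that contains a subgradient of $f_i$ at every point of the ball $\{|w|\le B\}$. Then
\[
\E_\eps\sup_{|w|\le B}\sum_{i=1}^n\eps_if_i(w)\lesssim B\Big(\sum_{i=1}^n\omega(K_i)^2\Big)^{1/2}.
\]
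\end{theorem}

Only the widths of the individual sets appear, and their union may be far wider. Dimension-free uniform convergence holds for generalized linear losses but fails for general convex Lipschitz losses~\cite{SSSS09,Fel16}. Theorem~\ref{thm:convex} interpolates between these cases, in which $K_i$ is a segment and a ball, respectively. For example, the structured hinge loss and the conditional random field loss with $k$ candidate outputs and features in the unit ball have $\omega(K_i)\lesssim\sqrt{\ln (ek)}$, whatever the feature map is.

If $\ell(\cdot,y)$ is convex and $1$-Lipschitz in a norm $\|\cdot\|$, then $W\mapsto\ell(Wx,y)$ has subgradients $ax^\top$ with $a$ in the dual unit ball. The set of these matrices has width $|x|\,\E\|g\|$. Together with~\eqref{eq:sym} this gives the following.

\begin{corollary}\label{cor:convex}
If the loss is convex and $1$-Lipschitz in an arbitrary norm $\|\cdot\|$ on $\R^k$, then $\Gap\lesssim B\,\E\|g\|/\sqrt n$.
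\end{corollary}

In particular, the hinge loss, the cross-entropy and all other convex $\ell_\infty$-Lipschitz losses have gap $O(B\sqrt{\ln(ek)/n})$.

Our second result drops convexity. A norm on $\R^k$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Let $\varphi(j)$ denote the norm of a vector with $j$ ones and $k-j$ zeros.

\begin{theorem}\label{thm:lipschitz}
Let $\ell_1,\dots,\ell_n:\R^k\to\R$ be $1$-Lipschitz in a symmetric norm, and let $x_1,\dots,x_n$ lie in the unit ball of $\R^d$. Then
\[
\E_\eps\sup_{|W|\le B}\sum_{i=1}^n\eps_i\,\ell_i(Wx_i)\lesssim B\sqrt n\,\sum_{j=1}^k\frac{\varphi(j)}j\;.
\]
For the $\ell_\infty$ norm, the left side is also $\lesssim B\sqrt{n\kappa\ln(2+n/\kappa)}$, where $\kappa=\ln(ek)$.
\end{theorem}

For $\ell_\infty$ the sum over $j$ is of order $\ln k$, the square of the factor in the convex case. The next two theorems show that both factors are correct. The first is existential: it exhibits a predictor that looks much better on the sample than it is.

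\begin{theorem}\label{thm:exist}
For every symmetric norm, every $j\in[k]$ and every $n$, there are a convex $1$-Lipschitz loss and a distribution, with $d=1$, such that
\[
\Gap\gtrsim B\,\varphi(j)\min\Big\{\frac1{\sqrt j},\sqrt{\frac{\ln(ek/j)}n}\Big\}\;.
\]
\end{theorem}

The second applies to every learning algorithm, including randomized ones and those that output an arbitrary function $\R^d\to\R^k$. Excess risk is measured against $\min_{|W|\le B}\Loss_\D(W)$.

\begin{theorem}\label{thm:alg}
For every symmetric norm, every $j\in[k]$ and every $n\ge k$, there is a $1$-Lipschitz loss such that every learning algorithm has, on some distribution with $d=1$, expected excess risk
\[
\gtrsim\frac{B\,\varphi(j)\ln(ek/j)}{\sqrt n}\;.
\]
For the $\ell_\infty$ norm and every $n\ge1$, the same holds with the bound $B\min\{1,\sqrt{\kappa\ln(2+\min\{k,n/\kappa\})/n}\}$.
\end{theorem}

To combine the four theorems, let $G_p$ be the supremum of $\Gap$ over all dimensions, label sets, distributions and losses that are $1$-Lipschitz in $\ell_p$. Let $G_p^{\rm cvx}$ be the same supremum over convex losses. Let $E_p$ be the supremum, over dimensions and $1$-Lipschitz losses, of the minimax expected excess risk. Note that $E_p\le G_p$.

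\begin{corollary}\label{cor:tight}
Let $\kappa=\ln(ek)$. For every $p\in[1,\infty]$ and $n\ge k$, with $q=\min\{p,\kappa\}$,
\[
G_p^{\rm cvx}\asymp\frac{B\sqrt q\;k^{1/p}}{\sqrt n}
\qquad\text{and}\qquad
E_p\asymp G_p\asymp\frac{B\,q\,k^{1/p}}{\sqrt n}\;.
\]
For $p=\infty$ and all $n,k\ge1$,
\[
G_\infty^{\rm cvx}\asymp B\min\Big\{1,\sqrt{\frac\kappa n}\Big\}
\qquad\text{and}\qquad
E_\infty\asymp G_\infty\asymp B\min\Big\{1,\sqrt{\frac{\kappa\ln(2+\min\{k,n/\kappa\})}n}\Big\}\;.
\]
\end{corollary}
\begin{proof}
For the upper bounds, use $\E\|g\|_p\lesssim\sqrt q\,k^{1/p}$, the estimate $\sum_{j\le k}j^{1/p-1}\le q\,k^{1/p}$, and the trivial bound $G_\infty\le2B$. For the lower bounds, take $j=\lceil ke^{1-q}\rceil$. Then $j^{1/p}\ge k^{1/p}/e$, $\ln(ek/j)\gtrsim q$ and $j\ln(ek/j)\le k$. For $p=\infty$ this choice is $j=1$.
\end{proof}

So for $n\ge k$, giving up convexity costs a factor of order exactly $\sqrt{\min\{p,\ln(ek)\}}$. In particular, the rate known for $k$-means extends to all convex $\ell_\infty$-Lipschitz losses, but not to all $\ell_\infty$-Lipschitz losses. Since no constant depends on $d$, the upper bounds apply to kernel methods as well.

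The lower bounds use losses built for the purpose, with large finite label sets. They show that the worst case over each family of losses is as stated, and not that a particular loss attains it. Also, Theorem~\ref{thm:exist} cannot be made algorithmic: for convex losses and $p\ge2$, stochastic gradient descent has excess risk $O(B/\sqrt n)$~\cite{SSSS09}.

\section{Generalization Upper Bounds}
Here we prove Theorems~\ref{thm:convex} and~\ref{thm:lipschitz}. We work on the finite probability space $\{-1,1\}^n$ of the signs $\eps$. For a partition $Y$ of this space, $H(Y)$ is its entropy in nats, and conditioning on $Y$ means conditioning on the cell that contains $\eps$. The scales $\lambda$ and $\tau$ always range over $\{2^i:i\in\mathbb Z\}$.

\paragraph{Key Tools and Techniques.}
Let $W=W(\eps)$ attain the supremum. We describe $W$ to better and better precision, and pay at each scale for the entropy of the description and for the remaining variance of the losses. For a single precision $\sqrt\lambda$, random projection followed by randomized rounding gives a description with $O(B^2/\lambda)$ bits whose error in each fixed direction is concentrated at that precision~\cite{AK17,GKL20}. Paying this price at every scale costs a power of $\ln n$. We instead choose descriptions that minimize distortion plus $\lambda$ times entropy, as in entropy-constrained quantization~\cite{CLG89}. Minimality forces the error to be subgaussian, and the costs of all scales telescope to $O(B^2)$. Related trade-offs appear in Eldan's decomposition of measures~\cite{Eld20} and in van Handel's interpolation method for chaining~\cite{vH18}.

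Next, we give each spectral component of the data a window of about $\ln k$ scales, outside of which it is cheap to handle. Inside the window, an $\ell_\infty$-Lipschitz loss costs $\ln k$ per scale, for a total of $\ln^2k$. A convex loss is controlled at all scales by one and the same subgradient. This subgradient is an average of randomly chosen coordinates, and such a coordinate carries only about $\ln k$ nats. A bound on selection bias by mutual information, in the style of Russo and Zou~\cite{RZ16}, then charges these nats once in total.

\medskip
The first of our two lemmas is a form of chaining with entropies in place of cardinalities (compare~\cite{AAV18}). Its short proof is in Appendix~\ref{app}.

\begin{lemma}\label{l:chain}
Let $F:\{-1,1\}^n\to\R^n$. For every scale $\lambda$ let $Y_\lambda$ be a partition, and put $V_\lambda=\sum_i\E\Var(F_i\mid Y_\lambda)$. Then
\[
\E\dotp\eps F\le3\sum_\lambda\Big(\lambda H(Y_\lambda)+\frac{V_\lambda}\lambda\Big)\;.
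\]
\end{lemma}

The second lemma supplies the partitions. Let $S_1,\dots,S_M$ be positive semidefinite operators on a finite-dimensional Euclidean space, and let $L_1,\dots,L_M\ge2$. Let $P_{m,\lambda}$ be the orthogonal projection onto the span of the eigenvectors of $S_m$ whose eigenvalues lie in the window $[\lambda/L_m^2,\lambda L_m^2]$. Each eigenvalue lies in the window for at most $4\log_2L_m+1$ scales, so
\begin{equation}\label{eq:window}
\sum_\lambda|P_{m,\lambda}t|^2\lesssim|t|^2\ln L_m\qquad\text{for every vector }t\;.
\end{equation}
We collect what lies outside the windows in the positive semidefinite operator
\[
R_\lambda=\sum_{m=1}^M2^{-m}S_m(I-P_{m,\lambda})\;.
\]

\begin{lemma}\label{l:main}
Let $W$ be a function from $\{-1,1\}^n$ to this Euclidean space. There are partitions $Y_\lambda$, with $Y_\lambda$ refining $Y_{2\lambda}$, such that the residuals $U_\lambda=W-\E[W\mid Y_\lambda]$ satisfy the following.
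\begin{enumerate}
\item $Y_\lambda$ is trivial for all large $\lambda$, and $U_\lambda=0$ for all small $\lambda$.
\item For every unit vector $t$, $\;\E\big[\exp\big(\dotp t{U_\lambda}^2/(7\lambda)\big)\bigm| Y_\lambda\big]\le2$. In particular $\E[\dotp t{U_\lambda}^2\mid Y_\lambda]\le5\lambda$.
\item $\displaystyle\sum_\lambda\Big(\lambda H(Y_\lambda)+\frac{\E\dotp{U_\lambda}{R_\lambda U_\lambda}}\lambda\Big)\lesssim\E|W|^2+\sum_m\frac{\tr S_m}{L_m}$.
\end{enumerate}
\end{lemma}

We first derive the two theorems, and then prove Lemma~\ref{l:main} in Section~\ref{s:main}.

\subsection{Convex Losses}
The subgradient depends on $\eps$, so we need to test the residuals against a direction that is correlated with them. The next claim shows that, over all scales together, this costs only the entropy of the direction.

\begin{claim}\label{c:select}
Let $U_\lambda$ be as in Lemma~\ref{l:main}, and let $P_\lambda$ be any deterministic orthogonal projections. Let $J$ be a random vector with finitely many values and $|J|\le1$, which may depend on $\eps$ and on additional coins. Then
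\[
\sum_\lambda\frac{\E\dotp{P_\lambda J}{U_\lambda}^2}\lambda\lesssim\sum_\lambda\E|P_\lambda J|^2+H(J)\;.
\]
\end{claim}
\begin{proof}
Let $\Delta_\tau=U_\tau-U_{\tau/2}=\E[U_\tau\mid Y_{\tau/2}]$, so that $U_\lambda=\sum_{\tau\le\lambda}\Delta_\tau$. By Jensen's inequality, part~2 of Lemma~\ref{l:main} also holds with $\Delta_\tau$ in place of $U_\tau$. Let $I_\tau=H(J\mid Y_\tau)-H(J\mid Y_{\tau/2})$ be the mutual information between $J$ and $Y_{\tau/2}$ given $Y_\tau$. Then $\sum_\tau I_\tau\le H(J)$.

Fix a cell of $Y_\tau$ and a value $t$ of $J$ with $P_\lambda t\ne0$. Let $\mu$ be the law of $Y_{\tau/2}$ given the cell, and let $\nu$ be its law given both the cell and $J=t$. Apply the Donsker--Varadhan inequality $\E_\nu h\le\mathrm{KL}(\nu\|\mu)+\ln\E_\mu e^h$ to $h=\dotp{P_\lambda t}{\Delta_\tau}^2/(7\tau|P_\lambda t|^2)$. Since $|P_\lambda t|\le1$, this gives
\[
\E_\nu\dotp{P_\lambda t}{\Delta_\tau}^2\le7\tau\big(\mathrm{KL}(\nu\|\mu)+|P_\lambda t|^2\big)\;,
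\]
which is also true when $P_\lambda t=0$. Averaging over the cell and $t$ yields $\E\dotp{P_\lambda J}{\Delta_\tau}^2\le7\tau(I_\tau+\E|P_\lambda J|^2)$. By Cauchy--Schwarz,
\[
\frac{\E\dotp{P_\lambda J}{U_\lambda}^2}\lambda
\lesssim\frac1\lambda\sum_{\tau\le\lambda}\sqrt{\frac\lambda\tau}\;\E\dotp{P_\lambda J}{\Delta_\tau}^2
\lesssim\sum_{\tau\le\lambda}\sqrt{\frac\tau\lambda}\,\big(I_\tau+\E|P_\lambda J|^2\big)\;.
\]
Summing over $\lambda$ proves the claim, because the weights are geometric.
\end{proof}

To represent subgradients by directions of small entropy we use a standard consequence of Talagrand's majorizing measure theorem. It is derived in Appendix~\ref{app}. Put $N_m=2^{2^{m+1}}$.

\begin{lemma}\label{l:hull}
There is a universal constant $C_0$ such that for every finite $K\subseteq\R^d$ and every large enough $M$ there are sets $T_1,\dots,T_M$ of unit vectors with $|T_m|\le N_m$ and the following property. For every $\gamma\ge C_0\,\omega(K)$, every $a\in K$ can be written as
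\[
a=\gamma\sum_{m=1}^Mp_m2^{-m/2}\,t_m\qquad\text{with } t_m\in T_m,\quad p_m\ge0,\quad\sum_mp_m\le1\;.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $W(\eps)$ attain the supremum, let $F_i=f_i(W)$, and let $a_i(\eps)\in K_i$ be a subgradient of $f_i$ at $W(\eps)$. Put $\gamma_i=C_0\,\omega(K_i)$ and $\Gamma^2=\sum_i\gamma_i^2$. Lemma~\ref{l:hull}, applied to the finitely many values of $a_i$, gives deterministic sets $T_{i,m}$ and a representation of $a_i(\eps)$ by $p_{i,m}(\eps)$ and $t_{i,m}(\eps)\in T_{i,m}$. Using fresh coins, let $J_{i,m}$ equal $t_{i,m}$ with probability $p_{i,m}$ and $0$ otherwise. Writing $\pi_{i,m}=\E p_{i,m}$, we have
\begin{equation}\label{eq:J}
\sum_m\pi_{i,m}\le1\;,\qquad \E|J_{i,m}|^2=\pi_{i,m}\;,\qquad H(J_{i,m})\le\ln2+\pi_{i,m}\ln N_m\;.
\end{equation}
Apply Lemma~\ref{l:main} to $W$ with
\[
S_m=\sum_i\gamma_i^2\sum_{t\in T_{i,m}}tt^\top\qquad\text{and}\qquad L_m=N_m^2\;.
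\]
As $\tr S_m\le N_m\Gamma^2$, the sum in part~3 of that lemma is $\lesssim B^2+\Gamma^2$.

It remains to bound the variances $V_\lambda$ of Lemma~\ref{l:chain}. We use the one-sided comparison with an independent copy that is familiar from concentration of convex functions~\cite{BLM13}. Fix $\lambda$, draw $\eps'$ afresh and uniformly from the cell of $Y_\lambda$ that contains $\eps$, and mark quantities evaluated at $\eps'$ with a prime. Convexity gives $F_i-F_i'\le\dotp{a_i}{W-W'}=\dotp{a_i}{U_\lambda-U'_\lambda}$. Since $\eps$ and $\eps'$ are exchangeable,
\[
\E\Var(F_i\mid Y_\lambda)=\E(F_i-F_i')_+^2\le\E\dotp{a_i}{U_\lambda-U'_\lambda}^2
\le\gamma_i^2\sum_m2^{-m}\,\E\dotp{J_{i,m}}{U_\lambda-U'_\lambda}^2\;,
\]
where the last step is Cauchy--Schwarz with the weights $p_{i,m}$.

Abbreviate $J=J_{i,m}$ and $P=P_{m,\lambda}$. Since $J\in T_{i,m}\cup\{0\}$,
\[
\tfrac14\dotp J{U_\lambda-U'_\lambda}^2\le\dotp{PJ}{U_\lambda}^2+\dotp{PJ}{U'_\lambda}^2
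+\sum_{t\in T_{i,m}}\Big(\dotp t{(I-P)U_\lambda}^2+\dotp t{(I-P)U'_\lambda}^2\Big)\;.
\]
Given $Y_\lambda$, the vector $U'_\lambda$ is independent of $J$, so $\E\dotp{PJ}{U'_\lambda}^2\le5\lambda\,\E|PJ|^2$. The sums over $t$, weighted by $\gamma_i^22^{-m}$ and added over $i$ and $m$, have expectation $2\,\E\dotp{U_\lambda}{R_\lambda U_\lambda}$. Now divide by $\lambda$, sum over the scales and apply Claim~\ref{c:select} to each $J_{i,m}$. We get
\[
\sum_\lambda\frac{V_\lambda}\lambda\lesssim\sum_i\gamma_i^2\sum_m2^{-m}\Big(\sum_\lambda\E|P_{m,\lambda}J_{i,m}|^2+H(J_{i,m})\Big)+\sum_\lambda\frac{\E\dotp{U_\lambda}{R_\lambda U_\lambda}}\lambda\;.
\]
By~\eqref{eq:window} and~\eqref{eq:J}, the expression in large parentheses is $\lesssim1+2^m\pi_{i,m}$. Hence the first term is $\lesssim\Gamma^2$, and Lemma~\ref{l:chain} gives $\E\dotp\eps F\lesssim B^2+\Gamma^2$.

Finally, apply this bound to the functions $\theta f_i$ for $\theta>0$. It becomes $\E\dotp\eps F\lesssim B^2/\theta+\theta\,\Gamma^2$, and the infimum of the right side over $\theta$ is $2B\Gamma$.
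\end{proof}

\subsection{Lipschitz Losses}
Without convexity, the direction that controls the loss may change from scale to scale. We therefore use windows that act on the input only and are shared by all $k$ outputs.

\begin{proof}[Proof of Theorem~\ref{thm:lipschitz}]
Put $r_j=\ln(ek/j)\ge1$ and $\delta_j=\varphi(j)-\varphi(j-1)\ge0$, where $\varphi(0)=0$. Let $\Lambda=\sum_j\delta_jr_j$. Averaging over cyclic shifts shows that $\varphi(k)/k\le\varphi(j)/j$ for all $j$. So summation by parts gives
\[
\Lambda=\varphi(k)+\sum_{j<k}\varphi(j)\ln(1+1/j)\le2\sum_{j=1}^k\frac{\varphi(j)}j\;.
\]
For $v\in\R^k$, let $v_1^*\ge\dots\ge v_k^*$ be the sorted absolute values of its coordinates, and let $v^*_{k+1}=0$. Consider the norms $\|v\|_{(j)}=(j^{-1}\sum_{l\le j}(v_l^*)^2)^{1/2}\ge v_j^*$. The triangle inequality gives $\|v\|\le\sum_j(v_j^*-v_{j+1}^*)\varphi(j)=\sum_j\delta_jv_j^*$, and therefore
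\begin{equation}\label{eq:layers}
\|v\|^2\le\Lambda\sum_j\frac{\delta_j}{r_j}\|v\|_{(j)}^2\;.
\end{equation}

Let $W(\eps)$ attain the supremum and let $F_i=\ell_i(Wx_i)$. Put $X=\sum_ix_ix_i^\top$. Apply Lemma~\ref{l:main} in the space $\R^{k\times d}$, for $1\le m\le\lceil r_1\rceil$, with
\[
S_m(U)=\frac{(2e)^m\Lambda^2}k\,UX\qquad\text{and}\qquad L_m=16^m\;.
\]
As $\tr S_m\le(2e)^m\Lambda^2n$, the sum in part~3 of the lemma is $\lesssim B^2+\Lambda^2n$. Here $P_{m,\lambda}(U)=U\Pi_{m,\lambda}$ for a spectral projection $\Pi_{m,\lambda}$ of $X$, and
\begin{equation}\label{eq:R}
\dotp U{R_\lambda U}=\Lambda^2\sum_m\frac{e^m}k\sum_i|U(I-\Pi_{m,\lambda})x_i|^2\;.
\end{equation}

For every $s>0$, convexity gives $\exp(\|v\|_{(j)}^2/s)\le j^{-1}\sum_{l=1}^k\exp(v_l^2/s)$. For a fixed $x\in\R^d$, each coordinate of $U_\lambda x$ is the inner product of $U_\lambda$ with a matrix of norm $|x|$. Part~2 of Lemma~\ref{l:main} and Jensen's inequality thus yield
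\begin{equation}\label{eq:top}
\E\|U_\lambda x\|_{(j)}^2\le7\lambda|x|^2\ln(2k/j)\le7\lambda|x|^2r_j\;.
\end{equation}
For a given $j$, use the window $m=m(j)=\lceil r_j\rceil$. Then $\|v\|_{(j)}^2\le|v|^2/j\le e^m|v|^2/k$, so
\[
\E\|U_\lambda x_i\|_{(j)}^2\le14\lambda\,r_j\,|\Pi_{m,\lambda}x_i|^2+\frac{2e^m}k\,\E|U_\lambda(I-\Pi_{m,\lambda})x_i|^2\;.
\]
The Lipschitz property gives $V_\lambda\le\sum_i\E\|U_\lambda x_i\|^2$. Insert the last display into~\eqref{eq:layers}, and use~\eqref{eq:R} together with $\sum_j\delta_j/r_j\le\Lambda$. This gives
\[
\frac{V_\lambda}\lambda\le14\Lambda\sum_j\delta_j\sum_i|\Pi_{m(j),\lambda}x_i|^2+\frac{2\,\E\dotp{U_\lambda}{R_\lambda U_\lambda}}\lambda\;.
\]
By~\eqref{eq:window}, $\sum_\lambda|\Pi_{m(j),\lambda}x_i|^2\lesssim r_j$, so the first term sums over $\lambda$ to $O(\Lambda^2n)$. Lemma~\ref{l:chain} gives $\E\dotp\eps F\lesssim B^2+\Lambda^2n$. Multiplying the losses and the norm by $\theta$ and optimizing over $\theta>0$ proves the first bound.

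For the second bound, let $F_i=\theta\,\ell_i(Wx_i)$ and apply Lemma~\ref{l:main} with all $S_m=0$. By~\eqref{eq:top} with $j=1$, and since $\E|U_\lambda|^2\le B^2$, we have $V_\lambda\le\theta^2n\min\{7\lambda\kappa,B^2\}$. For $\lambda<B^2/n$, replace $Y_\lambda$ by the partition into single points. These scales then have $V_\lambda=0$, and they contribute $O(B^2)$ to $\sum_\lambda\lambda H(Y_\lambda)$. The scales $\lambda>B^2/\kappa$ contribute $O(\theta^2n\kappa)$ to $\sum_\lambda V_\lambda/\lambda$ in total. Each of the remaining $O(\ln(2+n/\kappa))$ scales contributes $O(\theta^2n\kappa)$. Lemma~\ref{l:chain} gives $\E\dotp\eps F\lesssim B^2+\theta^2n\kappa\ln(2+n/\kappa)$. Dividing by $\theta$ and optimizing completes the proof.
\end{proof}

\subsection{Constructing the Partitions}\label{s:main}
\begin{proof}[Proof of Lemma~\ref{l:main}]
For a partition $Y$, write $U^Y=W-\E[W\mid Y]$ and
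\[
\Phi_\lambda(Y)=\E|U^Y|^2+\frac{\E\dotp{U^Y}{R_\lambda U^Y}}\lambda+\lambda H(Y)\;.
\]
For every positive semidefinite $A$, the conditional expectation minimizes $\E\dotp{W-Z}{A(W-Z)}$ over all $Y$-measurable $Z$. In particular, refining $Y$ never increases $\E\dotp{U^Y}{AU^Y}$.

There are finitely many partitions, and the operators $R_\lambda$ are uniformly bounded. So for all large $\lambda$ the trivial partition minimizes $\Phi_\lambda$, and we take it as $Y_\lambda$. Going down the scales, let $Y_\lambda$ minimize $\Phi_\lambda$ among the refinements of $Y_{2\lambda}$. Comparing with the partition into single points gives $\E|U_\lambda|^2\le\lambda n\ln2$. As $\E|U^Y|^2$ takes finitely many values, $U_\lambda=0$ for all small $\lambda$. This proves part~1.

For part~2, fix a cell $Q$ of $Y_\lambda$, a unit vector $t$ and $s>0$. Let $p=\Pr[\dotp t{U_\lambda}>s\mid Q]$ and suppose $p>0$. Split $Q$ according to this event. The first term of $\Phi_\lambda$ drops by at least $\Pr[Q]\,ps^2$. The second does not increase, and the third increases by at most $\lambda\Pr[Q]\,p\ln(e/p)$. By minimality, $s^2\le\lambda\ln(e/p)$, that is, $p\le e^{1-s^2/\lambda}$. Using this for $t$ and $-t$,
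\[
\E\big[e^{\dotp t{U_\lambda}^2/(7\lambda)}\bigm| Q\big]\le1+\int_0^\infty e^u\cdot2e^{1-7u}\,du=1+\frac e3\le2\;.
\]
The bound on the second moment follows from Jensen's inequality, since $7\ln2\le5$.

For part~3, we compare $Y_\lambda$ with an explicit refinement $Y$ of $Y_{2\lambda}$. Fix an orthonormal eigenbasis of each $S_m$. Call one of its vectors $b$, with eigenvalue $\mu$, \emph{high} if $\mu>\lambda L_m^2$ and \emph{low} if $\mu<\lambda/L_m^2$. For every $m$ and every high $b$, let $Z_{m,b}$ be an integer nearest to $\sqrt\mu\dotp b{U_{2\lambda}}/\lambda$. Let $Y$ be the partition generated by $Y_{2\lambda}$ and all these integers.

For a high $b$, the partition $Y$ determines $\dotp bW$ to within $\lambda/\sqrt\mu$. So $b$ contributes at most $\lambda\le\sqrt{\lambda\mu}$ to the second term of $\Phi_\lambda(Y)$. Part~2 gives $\E|Z_{m,b}|\lesssim\sqrt{\mu/\lambda}$. Comparing with the distribution $2^{-|z|}/3$ on the integers shows that $H(Z)\le\ln3+\E|Z|\ln2$ for every integer-valued $Z$. Hence $\lambda H(Z_{m,b})\lesssim\sqrt{\lambda\mu}$ as well.

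Let $A_\lambda$ be the part of $R_\lambda$ that comes from low vectors, and let $C_\lambda=\E\,U_\lambda U_\lambda^\top$. The low vectors contribute at most
\[
\frac{\tr(A_\lambda C_{2\lambda})}\lambda\le\frac{|A_\lambda|^2+|C_{2\lambda}|^2}\lambda
\]
to the second term of $\Phi_\lambda(Y)$. Since $\sum_m2^{-m}\le1$, convexity of the squared Frobenius norm bounds $|A_\lambda|^2$ by the sum of $\mu^2$ over all $m$ and all low vectors. The inequality $\Phi_\lambda(Y_\lambda)\le\Phi_\lambda(Y)$ therefore gives
\begin{equation}\label{eq:step}
\lambda\big(H(Y_\lambda)-H(Y_{2\lambda})\big)+\frac{\E\dotp{U_\lambda}{R_\lambda U_\lambda}}\lambda\le\E|U_{2\lambda}|^2-\E|U_\lambda|^2+O(e_\lambda)\;,
\end{equation}
where, with $\mu$ ranging over the eigenvalues of $S_m$ counted with multiplicity,
\[
e_\lambda=\frac{|C_{2\lambda}|^2}\lambda+\sum_m\Big(\sum_{\mu>\lambda L_m^2}\sqrt{\lambda\mu}+\sum_{\mu<\lambda/L_m^2}\frac{\mu^2}\lambda\Big)\;.
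\]

Sum~\eqref{eq:step} over $\lambda$. The entropy terms add up to $\frac12\sum_\lambda\lambda H(Y_\lambda)$, a convergent series. The differences on the right telescope to at most $\E|W|^2$. In $\sum_\lambda e_\lambda$, an eigenvalue $\mu$ of $S_m$ contributes two geometric series, with total $O(\mu/L_m)$. Finally, let $c_1\ge c_2\ge\cdots$ be the eigenvalues of the covariance of $W$. The operator $C_\lambda$ is dominated by this covariance and, by part~2, by $5\lambda I$. So its $l$-th largest eigenvalue is at most $\min\{c_l,5\lambda\}$, and
\[
\sum_\lambda\frac{|C_\lambda|^2}\lambda\le\sum_l\sum_\lambda\frac{\min\{c_l,5\lambda\}^2}\lambda\lesssim\sum_lc_l\le\E|W|^2\;.
\]
This proves part~3.
\end{proof}

\section{Existential Lower Bound}\label{s:exist}
We now prove Theorem~\ref{thm:exist}, by running Feldman's construction~\cite{Fel16} on a sparse code. The setup below is used again in the next section.

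We take $d=1$ and let the input always be $x=1$, so that a predictor is just a vector $v\in\R^k$. Replacing $\ell(v,y)$ by $B\,\ell(v/B,y)$ shows that we may assume $B=1$. Fix $j\in[k]$ and define the norm
\[
N(v)=\frac{\varphi(j)}j\sum_{l=1}^jv_l^*\;.
\]
We have $N(v)\le\|v\|$. To see this, set all but the $j$ largest coordinates of $v$ to zero, make the signs positive, and average over the cyclic shifts of these $j$ coordinates. None of these steps increases a symmetric norm. It is therefore enough to construct losses that are $1$-Lipschitz in $N$.

Let $b=\lfloor\sqrt{k/j}\rfloor$, so that $\ln(2b)\asymp\ln(ek/j)$. Given $s$ disjoint groups of $b$ coordinates, a \emph{word} is a vector with exactly one nonzero entry in each group, equal to $\pm1$, and zeros outside the groups. The following two standard facts are proved in Appendix~\ref{app}.

\begin{lemma}\label{l:code}
For every $s\ge1$ there is a set of at least $\max\{2,(2b)^{s/8}\}$ words, any two of which differ in at least $s/4$ groups.
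\end{lemma}

\begin{lemma}\label{l:max}
The maximum of $M\ge2$ independent sums of $n$ uniform signs has expectation $\gtrsim\min\{n,\sqrt{n\ln M}\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $\Code$ be the code of Lemma~\ref{l:code} with $s=j$. It fits in $\R^k$ because $jb\le k$. Put $\rho=\varphi(j)/\sqrt j$. The label $y$ is uniform in $\{-1,1\}^{\Code}$, and
\[
\ell(v,y)=\max\Big(\{0\}\cup\Big\{\frac{\varphi(j)}j\dotp zv-\frac{3\rho}4\;:\;z\in\Code,\ y_z=1\Big\}\Big)\;.
\]
This loss is convex and $1$-Lipschitz in $N$. Distinct codewords have inner product at most $3j/4$. So at the unit vector $z/\sqrt j$ with $z\in\Code$, the loss equals $\rho(1+y_z)/8$. If $y^{(1)},\dots,y^{(n)}$ are the sampled labels, Lemma~\ref{l:max} gives
\[
\Gap\ge\frac\rho{8n}\,\E\max_{z\in\Code}\sum_{i=1}^n\big(-y_z^{(i)}\big)\gtrsim\rho\min\Big\{1,\sqrt{\frac{j\ln(2b)}n}\Big\}\;.\qedhere
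\]
\end{proof}

\section{Algorithmic Lower Bound}
It remains to prove Theorem~\ref{thm:alg}. We keep the notation of Section~\ref{s:exist}, and nest $T$ codes of growing length inside one another. Sharing the norm of the predictor among the levels shrinks each of them by a factor $\sqrt T$. The Lipschitz constant, however, need not be shared, because different levels vary on disjoint parts of $\R^k$. The errors of the $T$ levels add up, for a net gain of $\sqrt T$. Corollary~\ref{cor:convex} shows that no convex loss can achieve this gain.

Put $j_t=1024^t j$, and call $T\ge1$ \emph{admissible} if $j_0+\dots+j_{T-1}\le\sqrt{jk}$.

\begin{claim}\label{c:tree}
For every admissible $T$ and every $n$, there is a loss that is $1$-Lipschitz in $N$ such that every algorithm has, on some distribution, expected excess risk
\[
\gtrsim\frac{\varphi(j)}{\sqrt T}\sum_{t=0}^{T-1}\min\Big\{\frac1{\sqrt{j_t}},\sqrt{\frac{\ln(ek/j)}n}\Big\}\;.
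\]
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The value $T=1$ is always admissible, and the largest admissible $T$ satisfies $T\asymp\ln(ek/j)$. For $t<T$ we have $j_t\ln(ek/j)\le\sqrt{jk}\,\ln(ek/j)\le2k$. So when $n\ge k$, each minimum in Claim~\ref{c:tree} is within a constant factor of its second term. The bound becomes $\varphi(j)\sqrt{T\ln(ek/j)/n}\asymp\varphi(j)\ln(ek/j)/\sqrt n$.

For $\ell_\infty$ and general $n$, take $j=1$. If $n<\kappa$, then $T=1$ gives a constant lower bound. Otherwise take the largest admissible $T$ with $j_{T-1}\le n/\kappa$. Then $T\asymp\ln(2+\min\{k,n/\kappa\})$, and the claim gives $\sqrt{T\kappa/n}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{c:tree}]
\emph{The tree.} Give level $t\in\{0,\dots,T-1\}$ its own $j_t$ groups of $b$ coordinates. In total this uses at most $b\sqrt{jk}\le k$ coordinates. Let $\Code_t$ be the code of Lemma~\ref{l:code} on these groups, and let $M_t=|\Code_t|$. Put $h_t=1/\sqrt{Tj_t}$ and $\rho_t=\varphi(j)h_t$, so that $\rho_{t+1}=\rho_t/32$.

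A \emph{node} of level $t$ is a sequence $u=(z_0,\dots,z_t)$ with $z_s\in\Code_s$. Its center is $c_u=\sum_{s\le t}h_sz_s$. The centers of the leaves, which are the nodes of level $T-1$, have Euclidean norm $1$. The \emph{outer ball} of $u$ is $\{v:N(v-c_u)<\rho_t/8\}$, and its \emph{inner ball} is $\{v:N(v-c_u)\le\rho_t/16\}$.

The centers of two distinct nodes of level $t$ differ by at least $h_t$ in at least $j/4$ coordinates. Their $N$-distance is thus at least $\rho_t/4$, and their outer balls are disjoint. The center of a child of $u$ is at distance $\rho_t/32$ from $c_u$. Since $\rho_t/32+\rho_t/256<\rho_t/16$, the outer ball of the child lies in the inner ball of $u$. It follows that the \emph{shells}, meaning the outer balls minus the inner balls, are pairwise disjoint over all nodes of all levels.

\emph{The loss.} For a node $u$ of level $t$, let
\[
\beta_u(v)=\min\big\{\rho_t/16,\;(\rho_t/8-N(v-c_u))_+\big\}\;.
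\]
A label $y$ assigns a sign $y_u$ to every node, and $\ell(v,y)=-\sum_uy_u\beta_u(v)$. Each $\beta_u$ is $1$-Lipschitz in $N$, and outside its shell it takes its minimum or maximum value. Hence, at almost every point of any segment, at most one $\beta_u$ has a nonzero derivative along the segment. So $\ell(\cdot,y)$ is $1$-Lipschitz in $N$.

\emph{The distribution.} Draw a leaf $z=(z_0,\dots,z_{T-1})$ uniformly at random, and let $u_t=(z_0,\dots,z_t)$. Under $\D_z$ the signs $y_u$ are independent. The sign $y_{u_t}$ has mean
\[
\eta_t=\min\big\{1,\sqrt{\ln M_t/(2n)}\big\}\;,
\]
and all other signs have mean zero. Thus $\Loss_{\D_z}(v)=-\sum_t\eta_t\beta_{u_t}(v)$. The center of the leaf $z$ maximizes all the functions $\beta_{u_t}$ at once. So every $v\in\R^k$ has excess risk at least
\begin{equation}\label{eq:excess}
\sum_t\frac{\eta_t\rho_t}{16}\,\mathbf 1[\beta_{u_t}(v)=0]\;.
\end{equation}

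\emph{No level can be identified.} Let $v$ be the prediction of the algorithm at $x=1$. At most one node $u$ of level $t$ has $\beta_u(v)>0$. Let $\hat z_t$ be its last codeword, or an arbitrary codeword if there is no such node. We show that $\Pr[\hat z_t=z_t]\le0.9$. The deeper levels also depend on $z_t$, and we handle them by a second moment computation, as in the detection of paths in trees~\cite{ACHZ08}.

Condition on $z_0,\dots,z_{t-1}$. Let $Q$ be the law of the sample when the means at all levels $s\ge t$ are set to zero. The density of $\D_z^n$ with respect to $Q$ is $F_z=\prod_{i=1}^n\prod_{s\ge t}(1+\eta_sy^{(i)}_{u_s})$. For two leaves $z,z'$ whose last common node has level $s\ge t$,
\[
\E_Q[F_zF_{z'}]=\prod_{r=t}^s(1+\eta_r^2)^n\le\prod_{r=t}^s\sqrt{M_r}\;.
\]
For $a\in\Code_t$, let $\bar F_a$ be the average of $F_z$ over the leaves that have the fixed prefix and $z_t=a$. Two independent such leaves share their node of level $s>t$ with probability $\prod_{r=t+1}^sM_r^{-1}$. Since $M_r\ge2^{128}$ for $r\ge1$,
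\[
\E_Q\bar F_a^2\le\sqrt{M_t}\Big(1+\sum_{s>t}\prod_{r=t+1}^sM_r^{-1/2}\Big)\le1.01\sqrt{M_t}\;.
\]
Two applications of Cauchy--Schwarz, and $M_t\ge2$, now give
\[
\Pr[\hat z_t=z_t]=\frac1{M_t}\sum_a\E_Q\big[\bar F_a\mathbf 1[\hat z_t=a]\big]
\le\frac{(1.01\sqrt{M_t})^{1/2}}{M_t}\sum_a\sqrt{Q[\hat z_t=a]}\le\frac{\sqrt{1.01}}{M_t^{1/4}}\le0.9\;.
\]
Hence $\beta_{u_t}(v)=0$ with probability at least $0.1$. By~\eqref{eq:excess}, the expected excess risk averaged over $z$ is at least $\sum_t\eta_t\rho_t/160$, so it is at least this large for some $z$. The claim follows from $\ln M_t\gtrsim j_t\ln(ek/j)$ and $\rho_t=\varphi(j)/\sqrt{Tj_t}$.
\end{proof}

\appendix
\section{Technical Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{l:chain}]
Let $A$ be a nonempty event and let $u=\E[\eps\mid A]$. By Jensen's inequality,
\[
e^{|u|^2}\le\E[e^{\dotp u\eps}\mid A]\le e^{|u|^2/2}/\Pr[A]\;,
\]
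so $|u|^2\le2\ln(1/\Pr[A])$. Hence $\E|\E[\eps\mid Y]|^2\le2H(Y)$ for every partition $Y$. By Cauchy--Schwarz, every $Y$-measurable vector $G$ satisfies $\E\dotp\eps G\le\sqrt{2H(Y)\,\E|G|^2}$.

We may assume that the series in the lemma converges. Put $F^\lambda=\E[F\mid Y_\lambda]$. As there are finitely many partitions, $F^\lambda=\E F$ for all large $\lambda$ and $F^\lambda=F$ for all small $\lambda$. Applying the bound above to the common refinement of $Y_\lambda$ and $Y_{2\lambda}$ gives
\[
\E\dotp\eps{F^\lambda-F^{2\lambda}}\le2\sqrt{\big(H(Y_\lambda)+H(Y_{2\lambda})\big)(V_\lambda+V_{2\lambda})}
\le\lambda\big(H(Y_\lambda)+H(Y_{2\lambda})\big)+\frac{V_\lambda+V_{2\lambda}}\lambda\;.
\]
Sum over $\lambda$ and use $\E\dotp\eps{\E F}=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:hull}]
The majorizing measure theorem~\cite[Theorem~2.4.1]{Tal14} gives sets $A_m\subseteq K$ with $|A_m|\le2^{2^m}$ such that
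\[
\max_{a\in K}\sum_{m\ge1}2^{m/2}\dist(a,A_m)\lesssim\E\max_{a\in K}\dotp ag\le\omega(K)\;.
\]
For large $M$ we may take $A_M=K$. Given $a\in K$, let $a_0=0$ and let $a_m$ be a point of $A_m$ nearest to $a$. Then $a=\sum_{m=1}^M(a_m-a_{m-1})$. Since also $|a|\lesssim\omega(K)$, the triangle inequality gives $\sum_m2^{m/2}|a_m-a_{m-1}|\le C_0\,\omega(K)$ for a universal $C_0$. As $a$ varies, $a_m-a_{m-1}$ takes at most $N_m$ values. Let $T_m$ consist of their directions, with an arbitrary unit vector as the direction of $0$, and put $p_m=2^{m/2}|a_m-a_{m-1}|/\gamma$. If $\gamma=0$, then $K=\{0\}$ and we take $p_m=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:code}]
There are $(2b)^s$ words. At most $2^{0.82s}(2b-1)^{s/4}$ of them differ from a given word in fewer than $s/4$ groups. Choosing words greedily therefore gives a code of size at least $\big(2b/(2^{0.82}(2b-1)^{1/4})\big)^s$. The base is $2^{0.18}$ for $b=1$, and at least $(2b)^{0.75-0.41}$ for $b\ge2$. In both cases it is at least $(2b)^{1/8}>1$, so in particular the code has at least two words.
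\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:max}]
Let $r=\min\{n,\lfloor\log_2M\rfloor\}$, and split the $n$ signs of each sum into $r$ blocks of size at least $\lfloor n/r\rfloor$. Call a sum \emph{good} if all its block sums are nonnegative. This has probability at least $2^{-r}\ge1/M$, and the conditional expectation of a good sum is $\gtrsim r\sqrt{n/r}$. Select the first good sum among the first $M-1$, which exists with probability at least $1-e^{-1/2}$. If there is none, select the last sum, which still has mean zero. The selected sum has expectation $\gtrsim\sqrt{nr}$.
\end{proof}

\end{document}
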